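# Turkeys Who Know Too Much

Claude

*Autonomous unpublished manuscript*

**Abstract**

A computable Bayesian who predicts whichever bit she deems more probable can have limiting error rate zero on every computable binary sequence. We determine how much of this power is sure to survive when her prior, which must give each finite data set positive probability, also has to be certain of given background knowledge. We allow any knowledge that some such prior can incorporate. Let $a_1,a_2,\ldots$ be a computable non-increasing sequence in $(0,1/2]$. Whatever her knowledge, she can arrange that on each computable sequence her errors in the first $n$ rounds eventually number at most $\sum_{i\le n}(1/2-a_i)$ if and only if $\sum a_n^3$ converges. So the lead over chance that can be guaranteed is $n^{2/3}$, up to logarithmic factors. And she can learn a given class of computable sequences with limiting error rate zero, whatever her knowledge, if and only if that class is effectively meagre. In particular, there is a class of computable sequences of which computable priors can be certain, although each one that is certain of it has upper error rate at least one-half on one of its members.

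## 1. Introduction

Imagine an agent who watches a computable stream of bits and must guess each bit before she sees it. She has a prior that rules out no finite data set, and she guesses whichever bit she considers more probable. She also knows something about the stream, and she would like her prior to be certain of what she knows. What can this cost her?

If her prior need not be computable, it need cost her nothing: she can give positive weight to each of the countably many streams compatible with her knowledge, and she will eventually stop making mistakes. Matters are different for computable priors. Podnieks (1975) built a partially defined machine whose error rate tends to zero on every computable sequence, and Belot (2024) showed that a computable prior can mimic any such machine by keeping its next-bit probabilities very close to one-half. But Belot also showed that a *discrete* computable prior, one that is certain of a countable set, can be eventually always right only on an effectively meagre class. He conjectured that the same limitation holds when we ask only for a vanishing error rate.

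Discreteness alone turns out not to impose this limitation (Corollary 1). Our main concern is with what knowledge can impose. Call a piece of knowledge *admissible* if some computable prior that rules out no finite data set is certain of it. We prove two characterizations of what such priors can be guaranteed to achieve, whatever admissible knowledge they must incorporate.

The first is a *cube law* (Proposition 6). Suppose that our agent wants eventually to do as well, on every computable stream, as someone who gets the $n$th bit right with chance $1/2+a_n$, where the $a_n$ are computable and non-increasing. She can do so under all admissible knowledge if and only if
$$\sum_n a_n^3<\infty .$$
Thus she can always stay ahead of chance by $n^{2/3}/(\log n)^\gamma$ guesses when $\gamma>1/3$, but not always when $\gamma=1/3$. When the series diverges, the obstacle is a class of computable sequences, and each computable prior certain of that class falls short on one of its members.

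The second (Proposition 9) says that a class of computable sequences can be learned with vanishing error rate under all admissible knowledge if and only if it is effectively meagre. So the limitation that Belot conjectured is exactly the one imposed by the worst knowledge.

Here is why cubes appear. Suppose that the agent's knowledge obliges her to treat the data, for long stretches, as tosses of a coin with small bias $a$. She may treat an occasional toss as almost exactly fair and use Podnieks's machine to break the tie. On a computable stream this gains her about half a guess. But it adds about $a^2$ to a sum that must stay finite if she is to keep her certainties. To gain several times $a$ per round, she must do this in a fraction of the rounds of order $a$, at a cost of order $a^3$ per round.

The closest earlier results are Proposition 13 and Corollary 4 of Belot (2024), which concern learning with finitely many errors, and the theorem of Belot (2020) that a *total* machine does better than random only on an effectively meagre class. Ryabko (2016) showed that concentrating a prior on a given set of hypotheses can force linear regret under logarithmic loss. His sets of hypotheses are necessarily uncountable, and computability plays no role there.[^1]

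[^1]: Several of our tools are borrowed. The sum just mentioned is that of Kakutani (1948), as extended by Kabanov, Liptser, and Shiryaev (1977). The supermartingale in Proposition 4 is a tilted version of the Hellinger supermartingale used by Vovk (1987). The device in Proposition 3, of printing a constant bit while waiting for a test to reject the data, is akin to the tally functionals of Porter (2015).

## 2. Framework

### 2.1 *Priors as Predictors*

We follow the conventions of Belot (2024). Strings are finite and sequences are infinite, and both are binary. We write $S(i)$ for the $i$th bit of $S$, $S\restriction n$ for its first $n$ bits, and $\sigma\preceq\tau$ when $\sigma$ is an initial segment of $\tau$. A *class* is a set of computable sequences. $M_k$ is the Turing machine with index $k$.

A *prior* is a Borel probability measure on $2^\omega$ that gives each string positive probability. To specify a computable prior is to specify uniformly computable next-bit probabilities $\mu(b\mid\sigma)\in(0,1)$. In *round* $i$, a prior $\mu$ facing $S$ is *right*, is *wrong*, or *abstains* according as $\mu(S(i)\mid S\restriction(i-1))$ is greater than, less than, or equal to $1/2$. It *fails* if it is wrong or abstains. Let $F_\mu(S,n)$ be the number of failures in the first $n$ rounds. Constants in $O(\cdot)$ may depend on $S$.

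**Definition 1.** An *edge* is a non-increasing, uniformly computable sequence $a=(a_1,a_2,\ldots)$ of numbers in $(0,1/2]$.

**Definition 2.** Suppose that $\mu$ abstains only finitely often on $S$. Then:

a) $\mu$ *weakly learns* $S$ if $F_\mu(S,n)/n\to0$.

b) $\mu$ *better-than-random learns* $S$ if $\limsup_n F_\mu(S,n)/n<1/2$.

c) $\mu$ *has edge* $a$ *on* $S$ if $F_\mu(S,n)\le\sum_{i\le n}(1/2-a_i)$ for all large $n$.

The first of these is Belot's diffident weak learning.

**Proposition 1** (Podnieks 1975, Belot 2024). There is a computable prior $\pi$ such that $|\pi(1\mid\sigma)-1/2|\le2^{-|\sigma|-2}$ for all $\sigma$ and such that, on each computable $S$, $\pi$ abstains only finitely often and $F_\pi(S,n)=O(\log n)$.

*Proof.* On an $n$-bit input, Podnieks's machine runs the $M_k$ with $k\le\log_2n$ in parallel, and copies the first one found to reproduce the input and supply a further bit. On a computable sequence it eventually always answers, and each $M_k$ misleads it at most once. If it outputs $b$ on input $\sigma$ after exactly $t$ steps, put $\pi(b\mid\sigma)=1/2+2^{-|\sigma|-t-2}$. If it gives no output, put $\pi(1\mid\sigma)=1/2$. Running it for $k$ steps determines these probabilities to within $2^{-k}$. □

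### 2.2 *Knowledge and Meagreness*

**Definition 3.** A prior $\mu$ is *certain of* a Borel set $\mathcal H$ if $\mu(\mathcal H)=1$. We call $\mathcal H$ *admissible* if some computable prior is certain of it.

As usual, $\mu\ll\nu$ means that $\mu$ is certain of everything that $\nu$ is certain of. We state our positive results in these terms, so that they cover all admissible knowledge.

In the Banach–Mazur game, two players take turns appending non-empty strings. A class $\mathcal A$ is *effectively meagre* if Player 2 has a computable strategy that keeps the resulting sequence out of $\mathcal A$. A sequence is *self-describing* if, for some $k$, it begins with $0^k1$ and is computed by $M_k$. The class $\mathcal{SD}$ of such sequences is not effectively meagre (Fortnow *et al.* 1998; Proposition 5 of Belot 2024). But it is nowhere dense: at most one of its members extends any given $0^k1$, so for each $\sigma$ either $\sigma10$ or $\sigma11$ has no self-describing extension.

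### 2.3 *Tools*

We use four standard facts.

(A) For priors $\mu$ and $\nu$, let
$$d_i(S)=\sum_{b\in\{0,1\}}\Big(\sqrt{\mu(b\mid S\restriction(i-1))}-\sqrt{\nu(b\mid S\restriction(i-1))}\Big)^2 .$$
Then $\mu\ll\nu$ if and only if $\sum_i d_i<\infty$ holds $\mu$-almost surely (Kabanov, Liptser, and Shiryaev 1977; Shiryaev 1996, §VII.6).

(B) There is a lower semicomputable function $\xi\ge0$ on strings such that $\sum_{|w|=n}\xi(w)\le1$ for each $n$, and such that for each computable probability measure $\eta$ there is a $c>0$ with $\xi(w)\ge c\,\eta(w)$ for all $w$ (Zvonkin and Levin 1970).

(C) A martingale that starts at $0$ and has increments in $[-1,1]$ exceeds $x\ge0$ at time $n$ with probability at most $e^{-x^2/2n}$ (Azuma's inequality). A non-negative supermartingale that starts at $1$ ever reaches $2$ with probability at most $1/2$ (Ville's inequality).

(D) If $t_1\ge t_2\ge\cdots\ge0$, $L\ge0$, and every partial sum of $\sum y_i$ is at least $-L$, then every partial sum of $\sum t_iy_i$ is at least $-Lt_1$ (summation by parts).

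## 3. Beating Chance

We begin with the good news. Any computable prior can be made to beat chance on every computable sequence, with no change in what it is certain of.

**Proposition 2.** Let $\nu$ be a computable prior and let $a$ be an edge with $\sum a_n^3<\infty$. There is a computable prior $\mu$ with the same nullsets as $\nu$ such that, on each computable $S$, $\mu$ abstains only finitely often and:

a) $F_\mu(S,n)\le\sum_{i\le n}(1/2-a_i)-\tfrac12n^{3/5}$ for all large $n$;

b) $F_\mu(S,n)\le\sum_{i\le n}\min_b\nu(b\mid S\restriction(i-1))+O(n^{3/5})$.

*Proof.* Fix a computable non-increasing sequence of rationals $c_i\in(0,1/2]$ with $\sum c_i^3<\infty$ and $c_i\ge a_i+i^{-2/5}$ for all large $i$. (Choose rationals between $a_i+i^{-2/5}$ and twice that number, take running minima, and cap at $1/2$.) For each string $\sigma$, compute a rational $p(\sigma)\in(0,1)$, different from $1/2$, with $|p(\sigma)-\nu(1\mid\sigma)|\le2^{-|\sigma|-1}$.

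*The construction.* Consider round $i$, with data $\sigma$ of length $i-1$. Regard $p(\sigma)$ as a probability for the bit $1$. Let $r_i=\min(p(\sigma),1-p(\sigma))$. Let $e_i=1$ if the bit that it deems less probable occurs, and let $e_i=0$ otherwise. We classify rounds recursively.

- Round $i$ is *close* if $r_i>1/2-c_i$. Let $C_n$ be the sum of the $c_i$ over close rounds $i\le n$.
- Round $i$ is *scheduled* if $\lfloor2C_i\rfloor>\lfloor2C_{i-1}\rfloor$.
- Round $i$ is an *emergency* if $X_{i-1}>i^{3/5}$.
- Round $i$ is *ordinary* if it is neither scheduled nor an emergency. Let $X_n$ be the sum of $e_i-r_i$ over ordinary rounds $i\le n$.

The status of round $i$ can be computed from $\sigma$. In ordinary rounds, put $\mu(1\mid\sigma)=p(\sigma)$. In all other rounds, put $\mu(1\mid\sigma)=\pi(1\mid\sigma)$. This defines a computable prior. Note that scheduled rounds are close, and that exactly $\lfloor2C_n\rfloor$ of the first $n$ rounds are scheduled.

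*Failures.* Let $S$ be computable. The prior $\mu$ never abstains in ordinary rounds. In the other rounds it inherits from $\pi$ finitely many abstentions and $O(\log n)$ failures. By induction, $X_n\le n^{3/5}+1$. Hence
$$F_\mu(S,n)\le\sum_{\text{ordinary }i\le n}r_i+n^{3/5}+O(\log n).$$
This gives (b). For (a), use $r_i\le1/2-c_i$ in rounds that are not close and $r_i\le1/2$ in close rounds that are not scheduled:
$$\sum_{\text{ordinary }i\le n}r_i\;\le\;\frac n2-\sum_{\text{non-close }i\le n}c_i-\frac{\lfloor2C_n\rfloor}2\;\le\;\frac n2-\sum_{i\le n}c_i+\frac12 .$$
Since $\sum_{i\le n}c_i\ge\sum_{i\le n}a_i+\frac53n^{3/5}-O(1)$, we obtain (a).

*Nullsets.* By (A), it suffices to show that $\sum d_i<\infty$ almost surely under both $\mu$ and $\nu$.

In an ordinary round, $d_i\le2^{1-i}$, because $(\sqrt x-\sqrt y)^2\le|x-y|$.

In a scheduled round, the next-bit probabilities of $\mu$ and $\nu$ differ by at most $c_i+2^{1-i}$, and those of $\mu$ are at least $1/4$. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$, we have $d_i\le8(c_i+2^{1-i})^2$. At most $2\sum_{i\le n}c_i$ of the first $n$ rounds are scheduled. So (D), with weights $c_i^2$, shows that on every sequence
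$$\sum_{\text{scheduled }i}c_i^2\le2\sum_ic_i^3<\infty .$$

It remains to consider emergencies. Under $\mu$, $X$ is a martingale with increments in $[-1,1]$. Under $\nu$, it differs from such a martingale by at most $\sum_i2^{-i}=1$. So under either prior, round $i$ is an emergency with probability at most $\exp(-(i^{3/5}-1)^2/2i)$. These bounds are summable, so almost surely there are only finitely many emergencies. □

As a by-product, we see that the two open entries in Table 2 of Belot (2024) should both read "Yes."

**Corollary 1.** For each dense, uniformly computable class $\mathcal U$, some computable prior is certain of $\mathcal U$ and weakly learns every computable sequence.

*Proof.* Consider the learner who conjectures the first member of $\mathcal U$ consistent with the data $\sigma$. Let $\nu$ give probability $2^{-|\sigma|-2}$ to the next bit's contradicting that conjecture. By the Borel–Cantelli lemma, the conjecture almost surely changes only finitely often, in which case the data stream is in $\mathcal U$. Now apply Proposition 2(b), with $a_n=1/(2n)$. □

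## 4. Dangerous Knowledge

Now for the bad news. Until Proposition 6, fix an edge $a$ with $\sum a_n^3=\infty$. Put
$$b_n=a_n/4\le1/8,\qquad D(n)=\sum_{i\le n}b_i^3,$$
so that $D(n)\to\infty$. Let $\beta$ be the computable prior that makes the bits independent and gives the $n$th bit probability $1/2-b_n$ of being $1$.

**Definition 4.** A string $w$ is *typical* if $\xi(w)\le e^{D(|w|)}\beta(w)$. We write $\mathcal K_a$ for the class of sequences $w0^\omega$ with $w$ typical.

To know that the stream lies in $\mathcal K_a$ is to know that it looks for a while like the record of a slightly biased coin and then consists of 0's. The atypical strings can be computably enumerated, since $\xi$ is lower semicomputable.

**Proposition 3.** $\mathcal K_a$ is admissible.

*Proof.* We define $\nu$ by a succession of trials, the first beginning at the empty string. A trial beginning at $\sigma$ searches for an $n>|\sigma|$ with $e^{-D(n)}<\beta(\sigma)/2$. It uses the next-bit probabilities of $\beta$ until the data form a string $w$ of length $n$. At $w0^j$, for $j=0,1,\ldots$, it then proceeds as follows. If $w$ appears in the first $j$ steps of the enumeration of atypical strings, a new trial begins at $w0^j$. Otherwise $\nu(1\mid w0^j)=2^{-j-2}$, and if a $1$ occurs, a new trial begins at $w0^j1$. This defines a computable prior.

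Given $\sigma$, the probability that $w$ is atypical is at most
$$\frac{e^{-D(n)}}{\beta(\sigma)}\sum_{|w|=n}\xi(w)<\frac12 .$$
Given a typical $w$, the trial goes on forever with probability at least $1-\sum_j2^{-j-2}=1/2$. So each trial is endless with conditional probability at least $1/4$, and almost surely some trial is endless. An endless trial produces a member of $\mathcal K_a$. □

The next proposition is the heart of the lower bound. It counts only wrong predictions, so it does not depend on our treating abstentions as failures.

**Proposition 4.** Let $\mu$ be a computable prior and let $\sigma$ be a string with $\mu(\mathcal K_a\mid\sigma)=1$. Then $\sigma$ has a proper extension $w$ on which $\mu$ is wrong more than $\sum_{i\le|w|}(1/2-a_i)$ times.

*Proof.* Suppose not. For $m>|\sigma|$, let $\sigma_m=\sigma1^{m-|\sigma|}$ and $P_m=\mu(\,\cdot\mid\sigma_m)$. The mixture
$$\sum_{m>|\sigma|}\frac{|\sigma|+1}{m(m+1)}\,P_m$$
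is a computable probability measure. So by (B) there is a $c>0$ such that $\xi\ge c\,m^{-2}P_m$ for all $m>|\sigma|$. Fix $m$ so large that
$$c\,m^{-2}\,2^{-|\sigma|-2}\,\big(2e^{-1/32}\big)^m\ge1. \tag{1}$$
We will find a string that is both typical and atypical.

*What accuracy implies.* For a sequence $S$ extending $\sigma_m$, let $e_i=1$ if $\mu$ is wrong in round $i$, and let $e_i=0$ otherwise. By supposition, $\sum_{i\le n}(1/2-e_i-a_i)\ge0$ for all $n\ge m$. The first $m$ terms contribute at most $m/2$. So every partial sum of $\sum_{i>m}(1/2-e_i-a_i)$ is at least $-m/2$. Apply (D) with weights $b_i^2\le1/64$, and recall that $a_i=4b_i$. For all $n\ge m$ we get
$$\sum_{m<i\le n}b_i^2\big(\tfrac12-e_i-2b_i\big)\;\ge\;2\big(D(n)-D(m)\big)-\frac m{128}. \tag{2}$$

*A supermartingale.* For $n\ge m$, let
$$Z_n=\prod_{m<i\le n}\sqrt{\frac{\beta(S(i)\mid S\restriction(i-1))}{\mu(S(i)\mid S\restriction(i-1))}}\;\exp\!\Big(b_i^2\big(\tfrac12-e_i-2b_i\big)\Big).$$
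We claim that $Z$ is a supermartingale under $P_m$. Fix the data before round $i$ and write $b$ for $b_i$. Let $\mu_x$ and $\beta_x$ be the two priors' probabilities that the next bit is $x$, and let $e(x)$ be the resulting value of $e_i$. We must show that
$$Q:=\sum_x\sqrt{\mu_x\beta_x}\;e^{b^2(1/2-e(x))}\le e^{2b^3}.$$

If $\mu$ abstains, then $\mu_x=1/2$ and $e(x)=0$ for both $x$. So
$$Q^2=\Big(\tfrac12+\tfrac12\sqrt{1-4b^2}\Big)e^{b^2}\le(1-b^2)e^{b^2}\le1 .$$

If $\mu$ does not abstain, then $e(x)=1$ for exactly one $x$. By the Cauchy–Schwarz inequality,
$$Q^2\le\sum_x\beta_xe^{b^2(1-2e(x))}\le\big(\tfrac12+b\big)e^{b^2}+\big(\tfrac12-b\big)e^{-b^2}.$$
The right-hand side equals $\cosh(b^2)\,(1+2b\tanh(b^2))$, which is at most $e^{b^4/2+2b^3}\le e^{4b^3}$. This proves the claim.

*The contradiction.* We have $Z_m=1$ and $P_m(\mathcal K_a)=1$. By Ville's inequality, some $S\in\mathcal K_a$ extends $\sigma_m$ and has $Z_n<2$ for all $n\ge m$. Write $S=w0^\omega$ with $w$ typical, and let $n=|w|$. Since $\sigma_m$ ends in a $1$, we have $n\ge m$. Squaring the inequality $Z_n<2$ and using (2) gives
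$$\frac{P_m(w)}{\beta(w)}>\frac1{4\beta(\sigma_m)}\exp\!\Big(4\big(D(n)-D(m)\big)-\frac m{64}\Big).$$
Now $\beta(\sigma_m)\le2^{|\sigma|-m}$, and $4(D(n)-D(m))\ge D(n)-D(m)\ge D(n)-m/512$. Therefore
$$\frac{\xi(w)}{\beta(w)}>c\,m^{-2}\,2^{-|\sigma|-2}\,\big(2e^{-1/32}\big)^m\,e^{D(n)}\ge e^{D(n)},$$
by (1). So $w$ is atypical. □

**Proposition 5.** Let $\mathcal H_a=\mathcal K_a\cup\mathcal{SD}$, and let $\mu$ be a computable prior certain of $\mathcal H_a$. Then the computable sequences on which $\mu$ has edge $a$ form an effectively meagre class. In particular, $\mu$ lacks edge $a$ on some member of $\mathcal H_a$.

*Proof.* Every string has an extension $\sigma$ that no self-describing sequence extends, and for such a $\sigma$ we have $\mu(\mathcal K_a\mid\sigma)=1$. So by Proposition 4, every string has a proper extension $w$ on which $\mu$ is wrong more than $\sum_{i\le|w|}(1/2-a_i)$ times. The strings $w$ with this property can be computably enumerated, since the property is witnessed by finitely many strict inequalities between computable reals.

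Let Player 2 always extend the play to the first such $w$ found. This is a computable strategy, and $\mu$ lacks edge $a$ on every resulting sequence. The last claim follows because $\mathcal{SD}$ is not effectively meagre. □

We can now put the good news and the bad news together.

**Proposition 6** (The Cube Law). For any edge $a$, the following are equivalent.

i) $\sum a_n^3<\infty$.

ii) For each computable prior $\nu$, some computable prior with the same nullsets as $\nu$ has edge $a$ on every computable sequence.

iii) For each admissible class $\mathcal H$, some computable prior certain of $\mathcal H$ has edge $a$ on every member of $\mathcal H$.

iv) For each admissible class $\mathcal H$, some computable prior certain of $\mathcal H$ has edge $a$ throughout a class that is not effectively meagre.

*Proof.* By Proposition 2, (i) implies (ii). Clearly (ii) implies (iii) and (iv). If (i) fails, then $\mathcal H_a$ is admissible by Proposition 3, and by Proposition 5 it is a counterexample to both (iii) and (iv). □

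**Example 1.** For rational $\gamma\ge0$, let $a_n=\frac12n^{-1/3}(\log_2(n+1))^{-\gamma}$. Then $\sum_{i\le n}a_i\sim\frac34n^{2/3}(\log_2n)^{-\gamma}$, and $\sum a_n^3$ converges just when $\gamma>1/3$. It follows that the bound
$$F_\mu(S,n)\le\frac n2-\frac{n^{2/3}}{(\log_2n)^{\gamma}}\qquad\text{for all computable $S$ and all large $n$}$$
can be met under all admissible knowledge if and only if $\gamma>1/3$. (For the positive direction, use the edge with a slightly smaller $\gamma$.)

**Corollary 2.** There is an admissible class $\mathcal H$ such that each computable prior certain of $\mathcal H$:

a) better-than-random learns only an effectively meagre class of computable sequences;

b) has $\limsup_nF_\mu(S,n)/n\ge1/2$ for some $S\in\mathcal H$.

*Proof.* Take $\mathcal H=\mathcal H_a$ with $a_n=\frac12n^{-1/3}$. Since $\sum_{i\le n}a_i=o(n)$, each sequence produced by Player 2's strategy in the proof of Proposition 5 has $\limsup_nF_\mu(S,n)/n\ge1/2$. This gives (a). It also gives (b), since the strategy cannot always avoid $\mathcal{SD}$. □

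**Remark 1.** It is certainty that does the damage. Let $\mu_0$ be a prior supplied by Corollary 1, let $S_0\in\mathcal H$, and let $\varepsilon\in(0,1)$ be rational. Then $(1-\varepsilon)\delta_{S_0}+\varepsilon\mu_0$ is a discrete computable prior that gives $\mathcal H$ probability at least $1-\varepsilon$. It weakly learns every computable sequence: $S_0$ is one of its atoms, and once the data depart from $S_0$ it predicts as $\mu_0$ does.

## 5. Knowledge-Proof Classes

Corollary 2 says that knowledge can confine a computable Bayesian to effectively meagre classes. We now show that it can never deny her any given class of this kind. We first put effective meagreness into a convenient form, using the standard argument that removes the dependence of a Banach–Mazur strategy on the history of play.

**Proposition 7** (Folklore). If $\mathcal A$ is effectively meagre, there is a computable map $f$, taking each string to a proper extension of it, such that for each $S\in\mathcal A$ there are only finitely many $n$ with $f(S\restriction n)\preceq S$.

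*Proof.* Fix a computable winning strategy for Player 2. A *position* is a finite, possibly empty, list of complete rounds of the game in which Player 2 follows this strategy. Its *record* is the concatenation of the moves.

Given $\sigma$, list the finitely many positions whose records are initial segments of $\sigma$. Put $\rho_0=\sigma$. From the $j$th position on the list, let Player 1 extend the record to $\rho_{j-1}0$, and let $\rho_j$ be the record after Player 2 replies. Let $f(\sigma)$ be the last $\rho_j$. Then each listed position can be prolonged by one round to a position whose record is an initial segment of $f(\sigma)$.

Suppose that $f(S\restriction n)\preceq S$ for infinitely many $n$. Then each position whose record lies along $S$ can be prolonged to another such position. So $S$ results from a play in which Player 2 follows the strategy, and $S\notin\mathcal A$. □

**Proposition 8.** Let $\nu$ be a computable prior and let $\mathcal A$ be an effectively meagre class. There is a computable prior $\mu\ll\nu$ such that:

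a) on each $S\in\mathcal A$, $\mu$ abstains only finitely often and $F_\mu(S,n)=O(\log n)$;

b) on each computable $S$, $\liminf_nF_\mu(S,n)/n=0$;

c) on each computable $S$, $F_\mu(S,n)\le F_\nu(S,n)+O(\log n)$, and $\mu$ abstains only finitely often if $\nu$ does.

*Proof.* We need an alarm that is unlikely to sound but that sounds on every computable sequence of $\nu$-probability zero. Given a string $\rho$ and an index $k\ge0$, search for a proper extension $\tau$ of $\rho$ whose bits are computed by $M_k$ and which has $\nu(\tau\mid\rho)<2^{-k-2}$. Call the first one found $\tau_k$. Say that the *$\rho$-alarm sounds* at $\sigma$ if, for some $k\le|\sigma|$, the search ends within $|\sigma|$ steps and $\tau_k\preceq\sigma$.

This condition is decidable. Under $\nu(\,\cdot\mid\rho)$, the alarm ever sounds with probability at most $\sum_k2^{-k-2}=1/2$. And it sounds along every computable $S\succeq\rho$ with $\nu(\{S\})=0$, as we see by taking $k$ to be an index of $S$.

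*The construction.* Let $f$ be as in Proposition 7. The prior $\mu$ passes through phases of three kinds, starting with a deferring phase at the empty string.

- A *deferring* phase that begins at $\rho$ uses the next-bit probabilities of $\nu$. If the $\rho$-alarm sounds, a guessing phase begins.
- A *guessing* phase that begins at $\rho$ uses the next-bit probabilities of $\pi$ until the data have length $(|\rho|+2)^2$. Then a steering phase begins.
- A *steering* phase that begins at $\rho$ gives, on data $\sigma$, probability $1-2^{-|\sigma|-2}$ to the next bit of $f(\rho)$. If the data reach $f(\rho)$, a deferring phase begins. If they depart from $f(\rho)$, a guessing phase begins.

The current phase can be computed from the data, so $\mu$ is a computable prior.

*Nullsets.* Guessing and steering phases are finite. Each steering phase reaches its target with conditional probability at least $1/2$, and each deferring phase is endless with conditional probability at least $1/2$. So each guessing phase is the last with conditional probability at least $1/4$, and $\mu$-almost surely there is an endless deferring phase.

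Let $E_\rho$ be the closed set of sequences on which an endless deferring phase begins at $\rho$. For each $\sigma\succeq\rho$ that has an extension in $E_\rho$, we have $\mu(\sigma)/\nu(\sigma)=\mu(\rho)/\nu(\rho)$. So the restrictions of $\mu$ and $\nu$ to $E_\rho$ are proportional. There are only countably many $\rho$, so $\mu\ll\nu$.

*Failures.* Let $S$ be computable. Guessing phases contribute finitely many abstentions and $O(\log n)$ failures in all. A steering phase contributes no abstention and at most one failure. Only $O(\log\log n)$ steering phases begin in the first $n$ rounds, because each is preceded by a guessing phase that at least squares the length of the data. In deferring phases, $\mu$ predicts as $\nu$ does. This proves (c).

Suppose that $S$ has an endless deferring phase. Then $\nu(\{S\})>0$, so $\nu(S(n+1)\mid S\restriction n)\to1$. Hence $\mu$ fails only finitely often on $S$, and (a) and (b) hold for $S$.

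Suppose instead that every deferring phase on $S$ ends. Then there are infinitely many guessing phases. If one ends at length $n$, then $F_\mu(S,n)\le\sqrt n+O(\log n)$, which gives (b). Each deferring phase after the first requires a new $n$ with $f(S\restriction n)\preceq S$. So if $S\in\mathcal A$, only finitely many rounds belong to deferring phases, which gives (a). □

**Proposition 9.** For any class $\mathcal A$, the following are equivalent.

i) $\mathcal A$ is effectively meagre.

ii) For each computable prior $\nu$, some computable prior $\mu\ll\nu$ weakly learns every member of $\mathcal A$.

iii) For each admissible class $\mathcal H$, some computable prior certain of $\mathcal H$ better-than-random learns every member of $\mathcal A$.

*Proof.* By Proposition 8(a), (i) implies (ii). Clearly (ii) implies (iii). By Corollary 2(a), (iii) implies (i). □

The agent does not have to choose between our two guarantees.

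**Corollary 3.** Let $\mathcal H$ be admissible, let $\mathcal A$ be effectively meagre, and let $a$ be an edge with $\sum a_n^3<\infty$. Then a single computable prior $\mu$ certain of $\mathcal H$ weakly learns every member of $\mathcal A$ and, on every computable $S$, has edge $a$ and satisfies $\liminf_nF_\mu(S,n)/n=0$.

*Proof.* Start with a computable prior certain of $\mathcal H$. Apply Proposition 2 and then Proposition 8. The term $\frac12n^{3/5}$ in Proposition 2(a) absorbs the extra $O(\log n)$ failures. □

So Corollary 2(b) cannot be strengthened by replacing $1/2$ with a larger number, or by replacing the limit superior with the limit inferior.

## 6. The Bottom Line

| Background knowledge | Classes that can be weakly learned | Performance attainable on every computable sequence |
|---|---|---|
| A set containing a dense, uniformly computable class | All | Limiting error rate zero |
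| An arbitrary admissible set (what can be guaranteed) | Exactly the effectively meagre ones | Edge $a$ exactly when $\sum a_n^3<\infty$ |

Table 1: The powers of computable priors that are certain of their background knowledge.

A computable Bayesian can be certain that her data stream lies in a countable set and still weakly learn every computable sequence. But this depends on which set it is. There are admissible sets for which certainty confines her better-than-random learning to effectively meagre classes, the same limit that total machines face. She then has upper error rate at least one-half on some stream compatible with her knowledge, although an arbitrarily small doubt would have allowed her to weakly learn them all.

Admissible knowledge can do only so much harm. Whatever she knows, she can weakly learn any one effectively meagre class that she cares to name, and on every computable stream she can keep a lead over chance of nearly $n^{2/3}$.
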